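# HOT PATE BY SORTING: A SHORT PROOF OF DIVERSITY PRESERVATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hot PATE aggregates the distributions of $n$ teachers by having them vote with shared randomness. Its main guarantee is that a token to which many teachers assign probability at least $q$ wins many votes at once with probability $\Omega(q)$, so that private aggregation preserves diversity. We prove this by sorting the teachers and applying memorylessness of the exponential distribution once. The resulting inequality covers homogeneous and heterogeneous ensembles together, for all parameter values, and improves the transfer constant in both cases. It also gives the exact worst case of the diversity transfer lemma, whose original statement is false for vote fractions below about $0.2032$.

## 1 INTRODUCTION

In PATE (Papernot et al., 2017), teachers built from disjoint parts of a sensitive dataset vote on an answer, and only an answer with many votes may be released. When there are many good answers, independent votes scatter. Hot PATE (Anonymous; Cohen et al., 2026) avoids this by coordinating the votes. We refer to that work as HP and use the numbering of its anonymous version.

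The main result of HP is a transfer bound (HP Lemma 1) with its consequence that two aggregation schemes preserve diversity (HP Lemmas 3 and 4). Suppose that $m$ teachers give token $j$ probability at least $q$. The transfer bound asserts that the number $c_j$ of votes for $j$ satisfies

$$\Pr[c_j\ge pm]\ \ge\ \tfrac12\ln(1/p)\,q \tag{1}$$

for every $p\in[0,1]$.

The argument in HP conditions on the randomness of token $j$, compares the vote count with a binomial, bounds the binomial's median, and estimates the probability of the conditioning event. Each scheme then gets its own calculation. The binomial comparison is invalid, because positive correlation does not imply stochastic domination. For example, if $m\ge2$ identical teachers each vote for $j$ with conditional probability $s\in(0,1)$, then $j$ gets a vote with probability $s$, which is less than the binomial's $1-(1-s)^m$. The statement also needs a restriction on $p$. For identical teachers and $p=0.1$, it would give $q\ge1.15q$.

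*Is there a short proof of the Hot PATE guarantees that needs no comparison with independent votes?*

**Overview** We give each teacher a finishing time, scaled so that those who vote for $j$ finish last, in a tie. We then count the teachers who finish no earlier than a given teacher. Sorting shows that this count is large for most teachers, and memorylessness shows that conditioning on a vote for $j$ can only increase it. For a teacher who votes for $j$, it is the vote count. This yields the following bounds.

| Statement | HP | Here |
|---|---|---|
| Transfer (HP Lemma 1) | $\frac12\ln(1/p)\,q$ | $(1-p)\,q$ |
| Homogeneous (HP Lemma 3; transfer is vacuous for $\mu\ge2$) | $\beta=\frac12\ln\mu$ | $\beta=1-1/\mu$ |
| Heterogeneous (HP Lemma 4) | $\beta=\frac1{2\mu}\ln\mu$ | $\beta=1-1/\mu$ |

HP Lemmas 3 and 4 follow in full. Inequality (1) follows for every $p$ for which it is true, and we give counterexamples for the other values. Section 2 recalls the definition, Section 3 states the transfer bound, and Section 4 applies it. The proofs are in Appendix A and use no result of HP.

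**Related work** The later version of HP (Cohen et al., 2026) retains the binomial comparison, and we know of no other proof of the transfer bound. For two distributions, the agreement probability of this sampler is known exactly (Moulton & Jiang, 2018; Angel & Spinka, 2019). The Poisson matching lemma (Li & Anantharam, 2021) gives a conditional bound on general spaces. Angel and Spinka also treat unanimous agreement of several distributions. Our scaling of each distribution by its probability of $j$ comes from these calculations.

The memoryless description of an exponential race is standard, and appears in Gumbel form in Maddison et al. (2014). Looking at the moment when one party decides while another is still waiting is familiar from correlated rejection sampling (Kleinberg & Tardos, 2002). Our tight example is related to the subset constructions of Angel & Spinka (2019) and Bavarian et al. (2020). What we add is the rank comparison, which handles an arbitrary vote threshold.

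## 2 PRIVATE AND DIVERSE AGGREGATION

Teacher $i\in[n]$ holds a distribution $\mathbf p^{(i)}$ on a finite vocabulary $V$. Write

$$c_{j,q}:=\#\{i: p^{(i)}_j\ge q\}.$$

An aggregation scheme outputs a token or the failure symbol $\perp$. Let $P_j$ be the probability that it outputs $j$.

**Definition 1** (diversity preservation, from HP). A scheme is *$(\tau,\beta,\gamma)$-diversity-preserving* if the following hold for all teacher distributions, all $j\in V$ and all $q\in[0,1]$.

1. *Transfer:* if $c_{j,q}\ge\tau$, then $P_j\ge\beta\,q\,c_{j,q}/n$.
2. *Relevance:* $P_j\le\frac\gamma n\sum_i p^{(i)}_j$.

We analyze the schemes of HP without modifying them, so their privacy properties are unaffected.

## 3 ENSEMBLE COORDINATION

**Algorithm 1** (coordinated votes, from HP).

1. Draw independent $u_k\sim\mathrm{Exp}[1]$ for $k\in V$.
2. Teacher $i$ votes for $y_i:=\arg\min_k u_k/p^{(i)}_k$.
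3. Return the histogram $\mathbf c$, where $c_j:=\#\{i:y_i=j\}$.

Division by zero gives $\infty$, and we disregard the null event that some teacher's minimizer is not unique. Each $y_i$ has distribution $\mathbf p^{(i)}$.

**Theorem 1** (diversity transfer). *Fix a token $j$ and $q\in[0,1]$, and let $m=c_{j,q}$. For every real $T\ge0$,*

$$\mathbb E\big[c_j\mathbb 1\{c_j\ge T\}\big]\ge q(m-T)
\qquad\text{and}\qquad
m\Pr[c_j\ge T]\ge q(m-T).$$

*In particular, $\Pr[c_j\ge pm]\ge(1-p)q$ for every $p\in[0,1]$.*

The function $1-p-\frac12\ln(1/p)$ is strictly concave, with zeros at $p_0\approx0.2032$ and at $1$. Theorem 1 therefore implies (1) for all $p\in[p_0,1]$.

The next lemma is not needed for diversity preservation. It shows that this range cannot be extended, and it decides (1) for each individual choice of $m$, $p$ and $q$.

**Lemma 1** (tightness). *Let $1\le r\le m$ be integers and let $q\in(0,1]$. The minimum of $\Pr[c_j\ge r]$ over all vocabularies and ensembles with $c_{j,q}=m$ is*

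$$\frac{q(m-r+1)}{m-q(r-1)}. \tag{2}$$

*Consequently, for every $p\in(0,p_0)$ there is an ensemble that violates (1).*

## 4 AGGREGATION METHODS OF FREQUENCY HISTOGRAMS

Both schemes of HP run Algorithm 1 and then apply a randomized rule to the histogram. One statement covers both.

**Theorem 2** (diversity preservation). *Suppose that the rule satisfies, for all $\mathbf c$ and $j$,*

$$\frac{c_j}{n}\,\mathbb 1\{c_j\ge T\}\ \le\ \Pr[\text{output }j\mid\mathbf c]\ \le\ \gamma\,\frac{c_j}{n}. \tag{3}$$

*Then the scheme is $(\mu T,\ 1-1/\mu,\ \gamma)$-diversity-preserving for every $\mu>1$.*

To compare constants we use $\ln\mu\le\mu-1$, in the form

$$1-1/\mu\ \ge\ (\ln\mu)/\mu. \tag{4}$$

### 4.1 HOMOGENEOUS ENSEMBLES

**Algorithm 2** (from HP). Obtain $(j,\hat c_j)$ from a noisy maximizer with error $L>0$. As in HP, this means that $|\hat c_j-c_j|<L$ and $\max_k c_k-c_j\le2L$. Output $j$ if $\hat c_j>n/2+L$, and $\perp$ otherwise.

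**Corollary 1.** *For every $\mu>1$, Algorithm 2 is $(\mu(n/2+2L),\ 1-1/\mu,\ 2)$-diversity-preserving.*

This implies HP Lemma 3, which has the same $\tau$ and $\gamma$ and has $\beta=\frac12\ln\mu$. For $\mu<2$, use (4). For $\mu\ge2$ we have $\tau>n$, so the transfer requirement is vacuous.

### 4.2 HETEROGENEOUS ENSEMBLES

**Algorithm 3** (from HP). Select $j$ with probability $c_j/n$. Output it if $c_j\ge2L$. Otherwise, either $j$ or $\perp$ may be output.

**Corollary 2.** *For every $\mu>1$, Algorithm 3 is $(2\mu L,\ 1-1/\mu,\ 1)$-diversity-preserving.*

This implies HP Lemma 4, which has the same $\tau$ and $\gamma$ and has $\beta=\frac1{2\mu}\ln\mu$. By (4), our $\beta$ is at least twice as large for every $\mu$. It tends to $1$ as $\mu$ grows, whereas the original tends to $0$.

## CONCLUSION

The diversity guarantees of Hot PATE follow from ranking the teachers by finishing time. The only probabilistic input is the description of a single teacher's exponential race. The argument removes the binomial comparison and the median and logarithmic estimates, treats both schemes at once, and leads to the optimal transfer bound.

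## A PROOFS

We use memorylessness in the following standard form. For a nonzero vector $\mathbf a\ge0$, let $t$ be the minimum of the ratios $u_k/a_k$ and let $y$ be the minimizer. Then $y$ is independent of $t$, and $\Pr[y=k]$ is proportional to $a_k$. Given $t$ and $y$, the residual $\mathbf x=\mathbf u-t\mathbf a$ is distributed as an i.i.d. $\mathrm{Exp}[1]$ vector with coordinate $y$ set to zero. Indeed, on $\{y=k\}$ the substitution $\mathbf u=t\mathbf a+\mathbf x$ gives the product density $a_ke^{-t\sum_\ell a_\ell}\prod_{\ell\ne k}e^{-x_\ell}$.

*Proof of Theorem 1.* We may assume $q,m>0$. Let $S$ be the set of $m$ teachers with $p^{(i)}_j\ge q$, and let $C\le c_j$ be the number of them who vote for $j$. For $i\in S$, define scaled weights, a finishing time and a rank:

$$\mathbf a^{(i)}:=\mathbf p^{(i)}/p^{(i)}_j,\qquad t_i:=\min_k u_k/a^{(i)}_k,\qquad R_i:=\#\{h\in S:t_h\ge t_i\}.$$

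Since $a^{(i)}_j=1$, we have $t_i\le u_j$, with equality exactly when $y_i=j$. Hence $R_i=C$ whenever $y_i=j$.

We claim that

$$\Pr[R_i\ge T\mid y_i=j]\ \ge\ \Pr[R_i\ge T]. \tag{5}$$

Fix the value $t$ of $t_i$, which is independent of $y_i$, and write $\mathbf u=t\mathbf a^{(i)}+\mathbf x$ with $\mathbf x\ge0$. Then $R_i$ counts the $h\in S$ for which $t\mathbf a^{(h)}\le t\mathbf a^{(i)}+\mathbf x$ in every coordinate. In coordinate $j$ this reads $t\le t+x_j$, which always holds. So $R_i$ is a nondecreasing function of $\mathbf x$ that does not depend on $x_j$. Given $y_i$, the residual $\mathbf x$ is an i.i.d. exponential vector with coordinate $y_i$ set to zero. Zeroing coordinate $j$ leaves the function unchanged, and zeroing any other coordinate can only lower it. This proves (5).

Now sort $S$ by decreasing finishing time. The teacher in position $\ell$ has rank at least $\ell$, so there are always at least $m-T$ teachers with $R_i\ge T$. Using (5) and $\Pr[y_i=j]\ge q$, we get

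$$\mathbb E\big[C\,\mathbb 1\{C\ge T\}\big]=\sum_{i\in S}\Pr[y_i=j,\ R_i\ge T]\ \ge\ q\sum_{i\in S}\Pr[R_i\ge T]\ \ge\ q(m-T). \tag{6}$$

Both inequalities of the theorem follow, since $C\le c_j$ and $C\le m$. □

*Proof of Theorem 2.* Take expectations in (3). The upper bound gives relevance, because $\mathbb E[c_j]=\sum_ip^{(i)}_j$. If $m=c_{j,q}\ge\mu T$, the lower bound and Theorem 1 give $P_j\ge q(m-T)/n\ge(1-1/\mu)\,qm/n$. □

*Proof of Corollaries 1 and 2.* In Algorithm 2, a token with $c_j\ge n/2+2L$ leads every other token by at least $4L$, so it is selected and passes the test. Conversely, an output token has $c_j>n/2$, that is, $2c_j/n>1$. Thus (3) holds with $T=n/2+2L$ and $\gamma=2$. Algorithm 3 satisfies (3) with $T=2L$ and $\gamma=1$ by definition. □

*Proof of Lemma 1.* Take $T=r$ in the proof of Theorem 1 and let $\pi=\Pr[C\ge r]$. Sorting gives at least $m-r+1$ teachers with $R_i\ge r$. When $C\ge r$, all $m$ teachers qualify, since $R_i\ge C$. The first inequality in (6) therefore gives

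$$m\pi\ \ge\ q\big(m-r+1+(r-1)\pi\big).$$

So $\pi$, and hence $\Pr[c_j\ge r]$, is at least (2).

For equality, let $n=m$ and $s=m-r+1$. Take the token $j$ and one further token for each $s$-subset $B\subseteq[m]$. Teacher $i$ assigns probability $q$ to $j$ and probability $w=(1-q)/\binom{m-1}{s-1}$ to each $B\ni i$. If $u_B/w<u_j/q$ for some $B$, then no member of $B$ votes for $j$, so $c_j\le r-1$. Otherwise $c_j=m$. Hence

$$\Pr[c_j\ge r]=\frac{q}{q+\binom ms w}=\frac{q}{q+(1-q)m/s},$$

which equals (2).

Finally, fix $p\in(0,p_0)$ and take $r=\lceil pm\rceil$. As $m\to\infty$, (2) tends to $q(1-p)/(1-pq)$. Since $1-p<\frac12\ln(1/p)$, this is less than $\frac12\ln(1/p)\,q$ for all sufficiently small $q>0$. □
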